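# On the Exact Memory–Loss Tradeoff of RNNs: Caches, Stacks, and Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Svete et al. (2024) show that recurrent neural networks (RNNs) efficiently represent many language models (LMs) that keep a few past symbols in memory. They suggest that this is all an efficient RNN can do, and argue that hierarchical structure enjoys no advantage. We address both points by determining the whole tradeoff between memory and loss for LMs whose words are fresh, copied, or bitwise sums of earlier words, in an arbitrary random pattern. With $G$-bit words, the least KL divergence of any recurrent model with $mG$ bits of state is $(\kappa(m)+o(1))G$, where $\kappa$ is the value of an explicit linear program. For LMs that only copy, $\kappa(m)$ is the optimal cost of online fractional paging with $m$ slots, and an Elman recurrence attains it with $(m+2)G$ neurons. This gives a necessary and sufficient condition for efficient approximation within the class. It also reveals an advantage of hierarchy that exact representation hides: among all ways of matching the same brackets, nesting minimizes the leading-order loss at every memory size. Finally, on a bounded Dyck LM, every near-optimal recurrent model must encode a bounded stack.

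## 1 Introduction

An RNN has to fit everything it knows about a prefix into a state of fixed size. Formal language theory can tell us which distributions tolerate this. Hewitt et al. (2020) showed that bounded Dyck languages need only logarithmically many neurons in the number of bracket types. Svete et al. (2024) extended the construction to a class of bounded pushdown automata, many of which are not hierarchical. They proposed that the efficiently representable languages are those of automata that remember a fixed number of past symbols, and left an exact characterization open.

These constructions describe one thing that an RNN can do when it has enough memory. They do not say whether it could do something better, or what it should do when its memory is too small. The second question matters most for inductive bias, since a model's preferences show when it has to give something up.

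It is far from clear that remembering symbols is optimal. A network can hash its input or superpose many words in one vector. If it stores $x\oplus y$, for example, then it recovers either word as soon as the other reappears.

We determine the optimum over all such strategies for **template LMs**. These first sample an arbitrary pattern of dependencies and then fill it with random words from a large vocabulary. We prove three results.

1. **The tradeoff (Theorems 1 and 2).** To first order in the number of bits per word, the least loss of a recurrent model is the miss count of an optimal online storage policy. Nonlinear codes never help. If the LM only copies words, no coding helps: an optimal RNN keeps words, or fractions of words, in a cache.
2. **Hierarchy is cheapest (Theorem 6 and Proposition 7).** Fix where dependencies open and close. At every memory size, the loss is least when they nest. In a natural example of depth $n$, recovering 90% of the dependent words takes nine words of memory under nesting, for every $n$. It takes more than $0.4n$ when dependencies close in the order in which they opened.
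3. **The stack is forced (Theorem 8).** On a bounded Dyck LM, the state of every near-optimal model determines the contents of a bounded stack, up to lower-order terms. When that stack is full, the state holds essentially nothing else.

The main tool converts an arbitrary recurrent model into a storage policy, with no loss in memory or in cost.

## 2 Preliminaries

Fix a finite set $\Lambda$ of **tags**. A **name** is an element of $\{0,1\}^G$, and the alphabet is $\Sigma_G=\Lambda\times\{0,1\}^G$. In a Dyck language, the tag says whether a bracket opens or closes, and the name is its type. Logarithms are in base two, and asymptotic notation refers to $G\to\infty$.

An LM is a distribution over $\Sigma_G^*$. For LMs $p$ and $q$, the cross-entropy and the KL divergence are
$$\mathrm{CE}(p,q)=\mathbb E_{Y\sim p}[-\log q(Y)],\qquad \mathrm{KL}(p\,\|\,q)=\mathrm{CE}(p,q)-H(p).$$

### 2.1 Recurrent Language Models

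**Definition 1.** A **recurrent LM with $B$ bits** has at most $2^B$ states, an initial state $s_0$, an update $s_t=\delta(s_{t-1},y_t)$, and a distribution $q(\cdot\mid s)$ on $\Sigma_G\cup\{\mathrm{EOS}\}$ for each state $s$. It defines
$$q(y_1\cdots y_T)=q(\mathrm{EOS}\mid s_T)\prod_{t=1}^T q(y_t\mid s_{t-1}).$$

The update and the output distributions are unrestricted. The definition therefore covers finite-precision LSTMs, state-space models, linear attention, and transformers with a bounded key–value cache.

**Definition 2.** An **Elman RNN** of size $D$ has states $\mathbf h_t\in\{0,1\}^D$ and the update
$$\mathbf h_t=\mathbb 1\{\mathbf U\mathbf h_{t-1}+\mathbf V\mathbf r(y_t)+\mathbf b>0\},$$
where $\mathbf r$ is an arbitrary embedding of symbols. A **softmax output** is $\mathrm{softmax}(\mathbf E\mathbf h_t+\mathbf u)$. A **mixture output** is a uniform average of softmax outputs (cf. Yang et al., 2018).

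With a softmax output, this is the architecture studied by Svete et al. (2024). With either output, it is a recurrent LM with $D$ bits.

## 3 Template Language Models

Let $e_1,e_2,\dots$ be the unit vectors over $\mathbb F_2$, which we call **variables**. Write $E_k=\langle e_1,\dots,e_k\rangle$ for the span of the first $k$.

**Definition 3.** A **template** is a finite sequence $\tau=(a_1,v_1)\cdots(a_T,v_T)$ of tags and vectors with the following property. If $v_1,\dots,v_{t-1}$ span $E_k$, then either $v_t=e_{k+1}$ or $v_t\in E_k$. Position $t$ is **new** in the first case and **old** in the second. The number of new positions is $\nu(\tau)$. In a **copy template**, every $v_t$ is a variable.

Prefixes of templates are templates, and $\varepsilon$ denotes the empty one. Let $X_1,X_2,\dots$ be independent uniform names. For a vector $v$, let $X_v$ be the bitwise sum modulo two of those $X_j$ for which coordinate $j$ of $v$ is $1$.

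**Definition 4.** Let $\pi$ be a distribution over templates with finite entropy and finite expected length. The **template LM** $p_G$ draws $\tau\sim\pi$, independently of the names, and emits $(a_1,X_{v_1})\cdots(a_T,X_{v_T})$.

Nothing else is assumed of $\pi$. It need not be finite-state or even computable. Copy templates describe Dyck languages, cross-serial dependencies, reduplication, and recurring entities. They also describe every LM that is invariant under permuting names, up to the immaterial choice of sampling names without replacement (App. B.6). General templates add running sums and linear recurrences.

We define the **ambiguity** of $\pi$ as
$$\Delta(\pi)=\mathbb E\sum_{t=1}^T-\log\pi(v_t\mid\tau_{<t},a_t)\;\le\; H(\pi).$$
We call $\pi$ **tag-determined** if $\Delta(\pi)=0$. This holds for Dyck languages, where the tags determine which name is due.

### 3.1 Storage Policies

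**Definition 5.** A **storage policy** assigns a subspace $W(u)$ to each prefix $u$, such that
$$W(\varepsilon)=0,\qquad W(u\,(a,v))\subseteq W(u)+\langle v\rangle .$$
It **misses** at an old position $t$ if $v_t\notin W(\tau_{<t})$. A random storage policy, independent of $\tau$, has **capacity** $m$ if $\mathbb E\dim W(u)\le m$ for every $u$. We define
$$\kappa_\pi(m)=\inf\{\mathbb E\,\mathrm{miss}(W,\tau): W\text{ has capacity }m\},$$
where $\mathrm{miss}$ counts misses and the expectation is over $W$ and $\tau\sim\pi$.

The subspace $W(u)$ records which sums of names are held in memory. The infimum is a linear program in the distribution of $W$. It does not involve $G$, and it is a finite program when the templates have bounded length.

For copy templates there is a simpler notion.

**Definition 6.** A **cache policy** of capacity $m$ assigns numbers $c_j(u)\in[0,1]$ to each copy template $u$, such that
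$$c_j(\varepsilon)=0,\qquad \sum_j c_j(u)\le m,\qquad c_j(u\,(a,e_i))\le c_j(u)\ \text{ for } j\ne i.$$
An old position $t$ with $v_t=e_j$ costs $1-c_j(\tau_{<t})$, and $\mathrm{cost}(c,\tau)$ is the total over all old positions.

In words, the cache holds a fraction $c_j$ of name $j$, and it can increase that fraction only when the name occurs. This is online fractional paging in which a requested page need not be admitted.

## 4 Optimally Approximating Template LMs

We can now state the main result.

**Theorem 1.** *Let $p_G$ be the template LM of $\pi$.*

1. *For every $G$, every recurrent LM $q$ with $B$ bits satisfies*
$$\mathrm{KL}(p_G\,\|\,q)\ \ge\ G\,\kappa_\pi(B/G)-\Delta(\pi).$$
2. *For every real $m>0$, there are recurrent LMs $q_G$ with $mG$ bits such that*
$$\mathrm{KL}(p_G\,\|\,q_G)\le(\kappa_\pi(m)+o(1))\,G .$$

*Proof intuition.* Let $S_u$ be the model's state after the prefix $u$. For a price $\theta\in(0,1)$, take the largest subspace $W$ that minimizes
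$$H\big((X_w)_{w\in W}\mid S_u\big)-\theta G\dim W .$$
This is the subspace that the state knows well enough at that price. It grows when the model reads a name and shrinks when the model forgets. Its dimension, averaged over $\theta$, is exactly $H(S_u)/G$. These facts turn the model into a random storage policy whose misses are paid for by the model's surprisal. Conversely, a model can run different policies on different bit positions of the names. See Apps. B.1 and B.2. ∎

**Theorem 2.** *Let $\pi$ be supported on copy templates, and let $m>0$.*

1. *$\kappa_\pi(m)$ is the infimum of $\mathbb E\,\mathrm{cost}(c,\tau)$ over cache policies of capacity $m$.*
2. *Elman RNNs of size at most $(m+2)G$ with a mixture output attain $\mathrm{KL}\le(\kappa_\pi(m)+o(1))G$.*
3. *If $\pi$ is tag-determined, so do Elman RNNs of size at most $(|\Lambda|^2+1)(m+2)G$ with a softmax output.*

*Proof.* See App. B.3. ∎

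### 4.1 Efficiently Approximable Families

For a prefix $u$ with $\nu(u)=k$, consider all vectors that occur somewhere after $u$ with positive probability. Truncate them to their first $k$ coordinates, and let $\mathrm{Live}(u)$ be the span of the results. The **width** of $\pi$ is $\sup_u\dim\mathrm{Live}(u)$. For copy templates, it is the largest number of past names that might still recur.

**Corollary 3.** *For $m>0$, recurrent LMs with $mG$ bits attain $\mathrm{KL}=o(G)$ if and only if $\pi$ has width at most $m$. For tag-determined copy templates, Elman RNNs of size $O(\log|\Sigma_G|)$ with a softmax output attain $\mathrm{KL}=o(G)$ if and only if the width is finite.*

*Proof.* By Theorems 1 and 2, it suffices to show that $\kappa_\pi(m)=0$ exactly when the width is at most $m$. One direction holds because $\mathrm{Live}$ is a storage policy that almost surely never misses.

For the other, let $d=\dim\mathrm{Live}(u)>m$ and $k=\nu(u)$. Choose finitely many templates extending $u$, each of probability at least some $\rho>0$, whose truncated later vectors span $\mathrm{Live}(u)$. If a policy has no miss on such a template, then by induction its later subspaces lie in $W(u)+\langle e_{k+1},e_{k+2},\dots\rangle$. The truncated later vectors therefore lie in $W(u)$. So a policy with $\dim W(u)<d$ misses on one of the chosen templates. Markov's inequality gives $\kappa_\pi(m)\ge\rho(1-m/d)>0$. ∎

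For copy templates, this confirms the interpretation proposed by Svete et al. (2024). Below the width, keeping whole symbols remains optimal up to constant factors, but not exactly. Call a cache policy **integral** if all its values are $0$ or $1$.

**Proposition 4.** *Every cache policy of capacity $m$ yields an integral one of capacity $2m$ and at most twice the cost. There is a $\pi$ with $\kappa_\pi(2)\le1$ on which every integral policy of capacity $2$ has expected cost at least $7/6$.*

*Proof.* For the first claim, keep name $j$ exactly when $c_j>1/2$.

For the second, use the vectors $e_1e_2e_3e_4e_5e_ie_je_5$, where the fifth tag reveals a uniformly random pair $i<j\le4$. A policy that keeps half of each of the first four names, and then those halves of $i$ and $j$ and all of name $5$, has cost $1$. An integral policy always loses one of the three names $i,j,5$. With probability at least $1/6$, it has already lost both $i$ and $j$ before the pair is revealed. ∎

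The constructions above depend on $\pi$. At the price of more memory, one classical model competes with all recurrent LMs, with no asymptotics. The **$k$-slot cache LM** $q^{(k)}$ keeps the $k$ most recently used distinct names, which takes $kG+1$ bits (cf. Kuhn and De Mori, 1990). It chooses uniformly among stopping, emitting a random name, and emitting the name in each slot. An empty slot emits a random name, and tags are uniform.

**Corollary 5.** *For every distribution over copy templates, every $G$, every integer $k>m$, and every recurrent LM $q$ with $mG$ bits,*
$$\mathrm{CE}(p_G,q^{(k)})\le\frac{k}{k-m}\,\mathrm{CE}(p_G,q)+\mathbb E[T+1]\log\big((k+2)|\Lambda|\big).$$

*Proof.* See App. B.4. ∎

### 4.2 Hierarchical Families

A **bracket template** is a copy template in which every variable occurs twice, first with an opening tag and then with a closing tag. The variable is **open** between these occurrences. The template is **nested** if each closing tag repeats the newest open variable, and **cross-serial** if it repeats the oldest. The following strings have the same tags:
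$$\text{nested: }\ \langle_w\,\langle_x\,\rangle_x\,\langle_y\,\rangle_y\,\langle_z\,\rangle_z\,\rangle_w\qquad\qquad \text{cross-serial: }\ \langle_w\,\langle_x\,\rangle_w\,\langle_y\,\rangle_x\,\langle_z\,\rangle_y\,\rangle_z$$
Both have width two. With one slot, the first forces one miss and the second forces two.

The variables of a nested template form a forest. The **height** $\mathrm{ht}(j)$ is the number of variables on a longest downward path from $j$, including $j$. Write $[x]_0^1=\min(1,\max(0,x))$.

**Theorem 6.** *Let $\pi$ be a distribution over bracket templates. Let $\pi^*$ be the distribution over nested templates with the same law of tag sequences. For every $m>0$,*
$$\kappa_\pi(m)\ \ge\ \kappa_{\pi^*}(m)=\mathbb E_{\pi^*}\sum_j[\mathrm{ht}(j)-m]_0^1 .$$

*Proof.* Fix a cache policy of capacity $m$ and a template. Let $z_j$ be the value of $c_j$ just before $j$ closes. The cost is $\sum_j(1-z_j)$. Since $c_j$ cannot increase while $j$ is open,
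$$\sum_{j\text{ open after }u}z_j\le m\qquad\text{for every prefix }u. \tag{1}$$

Suppose that two variables occupy the positions $(s,t)$ and $(s',t')$, with $s<s'<t<t'$. Rematch them as $(s,t')$ and $(s',t)$, and give the smaller of their two weights $z$ to the outer pair. This preserves the cost and (1). It also strictly increases the sum of squared distances between partners. Repeating it therefore ends at the nested template.

In the resulting forest, let every non-leaf select a child of greatest height. This partitions the variables into paths. A path $P$ contains one variable of each height $1,\dots,|P|$, and all of them are open together. By (1),
$$\sum_{j\in P}(1-z_j)\ \ge\ \max(|P|-m,0)=\sum_{j\in P}[\mathrm{ht}(j)-m]_0^1 . \tag{2}$$
Summing over paths gives the lower bound for both $\pi$ and $\pi^*$.

For the upper bound, let $\mathrm{ht}_u(j)$ be the height that $j$ would have if all brackets closed right after $u$. Put $c_j(u)=1-[\mathrm{ht}_u(j)-m]_0^1$ for open $j$, and $c_j(u)=0$ otherwise. These heights never decrease, and open variables have distinct heights. So $c$ is a cache policy of capacity $m$, and its cost is as claimed. ∎

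For integer $m$, this optimal policy is a stack of size $m$ that discards its bottom element on overflow. That is the overflow rule of the bounded pushdown automata of Svete et al. (2024). We write $C_m(u)$ for the set of variables on this stack after $u$.

To measure the advantage of nesting, let the depth follow a simple random walk. It starts with a step from $0$ to $1$, is reflected at $n$, and stops on returning to $0$. Let $\mathrm{Dyck}_n$ and $\mathrm{Queue}_n$ be the nested and the cross-serial template distributions with these tags. Both have width $n$, and both have $n$ closing brackets in expectation.

**Proposition 7.** *For integers $1\le m\le n$,*
$$\kappa_{\mathrm{Dyck}_n}(m)=\frac{n-m}{m+1},\qquad\qquad \kappa_{\mathrm{Queue}_n}(m)\ \ge\ n-\sqrt{2mn}.$$

*Proof.* A variable has level $\ell$ if its opening takes the depth to $\ell$. Each opening at level $\ell<n$ is followed by one opening at level $\ell+1$, in expectation, before the depth falls below $\ell$. Every level therefore has one variable in expectation.

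In the nested case, a variable of level $\ell$ has height greater than $m$ when the walk reaches $\ell+m$ before $\ell-1$. This has probability $1/(m+1)$ if $\ell\le n-m$, and probability zero otherwise. Theorem 6 gives the first formula.

In the cross-serial case, a variable of level $\ell$ is open just before exactly $\ell$ closings. Let $\zeta_\ell\in[0,1]$ be the expected sum of $z_j$ over the variables of level $\ell$. Summing (1) over all closings gives $\sum_\ell\ell\,\zeta_\ell\le mn$. The left side is at least $\frac12(\sum_\ell\zeta_\ell)^2$. The expected cost $n-\sum_\ell\zeta_\ell$ is thus at least $n-\sqrt{2mn}$. ∎

Since $\mathrm{Dyck}_n$ is tag-determined, every recurrent LM with $mG$ bits has $\mathrm{KL}\ge G(n-m)/(m+1)$, for every $G$. A bounded stack and a depth counter attain exactly this value with $mG+O(\log(n+1))$ bits. The next theorem shows that there is essentially no other way to attain it.

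**Theorem 8.** *Fix integers $1\le m\le n$, and let $p_G$ be the template LM of $\mathrm{Dyck}_n$. Suppose that $q_G$ has $(m+o(1))G$ bits and that*
$$\mathrm{KL}(p_G\,\|\,q_G)\le\Big(\frac{n-m}{m+1}+o(1)\Big)G.$$
*Let $u$ be a prefix of positive probability, let $S_u$ be the state of $q_G$ after reading $u$ filled with random names, and let $\mathbf X_u=(X_j)_{j\in C_m(u)}$. Then*
$$H(\mathbf X_u\mid S_u)=o(G).$$
*If $|C_m(u)|=m$, then also $H(S_u\mid\mathbf X_u)=o(G)$.*

*Proof.* See App. B.5. ∎

## 5 Discussion

**Inductive biases of RNN LMs.** The LMs of $\mathrm{Dyck}_n$ and $\mathrm{Queue}_n$ have the same width, entropy, and total dependency length. Judged by the memory needed for negligible loss, they are equally easy, in agreement with Svete et al. (2024). With less memory they separate sharply. A model with $m$ slots need lose only a fraction below $1/(m+1)$ of the nested dependencies, but it loses almost all of the cross-serial ones when $m\ll n$. This advantage comes from bounded memory itself, so it is not specific to one architecture.

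**What a recurrent state can contain.** On copy templates, superposition and sketching give no first-order advantage over evicting words and dropping some of their bits. The restriction to copying is necessary. The template $e_1,\dots,e_n,e_1+\dots+e_n$ has width one, but its optimal state is a running sum, which is not a past symbol. Theorem 1 shows that sums then suffice. This contrasts with general communication networks, where linear codes can be suboptimal (Dougherty et al., 2005).

**From constructions to learned models.** A representability result does not say which solution training finds. Theorem 8 applies to any model with near-optimal loss, however it was obtained. It guarantees that the stack can be decoded from the state up to $o(G)$ bits, though the decoder need not be linear.

## 6 Conclusion

We determined the first-order tradeoff between memory and loss for recurrent models on template LMs. Linear storage is optimal in general, and a cache is optimal for LMs that copy. Within this class, width characterizes efficient approximation. Below the width, nested dependencies are the cheapest to predict, and on a bounded Dyck LM, near-optimal prediction forces a bounded stack.

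## Limitations

We do not characterize all efficiently representable regular languages. Template LMs have uniform names that do not influence the pattern, which excludes, for example, an arbitrary $n$-gram table. Our criterion is also $\mathrm{KL}=o(G)$ and not weak equivalence. Some relaxation is needed, since a softmax cannot assign probability zero to an ill-formed string.

The lower bound and Corollary 5 hold for every $G$. The matching upper bounds fix $\pi$ and let $G$ grow, and their lower-order terms can be very large. We attain the bound with a single softmax only for tag-determined copy templates. Finally, we make no claim that training reaches the optimum.

## Ethics Statement

This work is mathematical and uses no data or human subjects.

## A Related Work

**Memory lower bounds.** Hewitt et al. (2020) prove that generating a bounded Dyck language requires memory proportional to the size of the stack. Jelassi et al. (2024) and Arora et al. (2024) give bounds for copying and recall. Chen et al. (2025) and Wang et al. (2026) bound the state size by the mutual information between a prefix and a suffix, the latter in the form $\mathrm{KL}\ge I(\text{prefix};\text{suffix})-B$. A single cut cannot give the tradeoff. If $m+1$ names repeat cyclically for $r$ rounds and $B=mG$, that bound is at most $G$, whereas $\kappa_\pi(m)\ge r-1$.

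**Memory and prediction.** Marzen and Crutchfield (2016) study predictive rate–distortion, and Hahn et al. (2021) give a general lower bound on the memory–surprisal tradeoff. Feng and Meng (2026) determine the order of recursively updated memory for two-state hidden Markov sources and for moving-window counts. To our knowledge, the exact first-order tradeoff for arbitrary copying patterns was not known.

**Caching.** The closest information-theoretic result is Proposition 1 of Wang et al. (2015): if a cache is filled once from independent files, storing the most popular files is optimal. Our state is instead rewritten after every symbol and has no access to what it has forgotten. Fractional paging appears in Blum et al. (1999). Discarding the bottom of a stack is an instance of Belady's (1966) rule, and Corollary 5 uses the phase argument of Sleator and Tarjan (1985).

**Techniques.** The subspaces in Lemma 9 are an instance of the principal partition of a submodular function (see Fujishige, 1980), akin to the filtration of Harder and Narasimhan (1975). Their monotonicity follows the argument of Topkis (1978). Reducing entropy inequalities to statements about subgroups is familiar from discrete Brascamp–Lieb theory (e.g., Christ et al., 2013). Postponing a fetch until it is needed is standard (Manasse et al., 1990). Our contribution is to apply these tools at all prefixes at once, which extracts an online policy from a nonlinear recurrence.

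## B Proofs

### B.1 Extracting a Policy from a Recurrent LM

Let $\mathcal L$ be either the family of all finite-dimensional subspaces, or the family of subspaces spanned by finitely many variables. Both are closed under sums and intersections. Write $X_W=(X_w)_{w\in W}$, so that $H(X_W)=G\dim W$.

For a function $Z$ of finitely many names and $\theta\in(0,1)$, define
$$f_Z(W)=H(X_W\mid Z)/G,\qquad \Psi_Z(W)=f_Z(W)-\theta\dim W .$$

**Lemma 9.** *Let $Z$ be a function of $X_1,\dots,X_k$. Then $\Psi_Z$ has a largest minimizer $M_\theta(Z)$ in $\mathcal L$. It lies in $E_k$ and has the following properties.*

1. *If $Z$ is a function of $Z'$, then $M_\theta(Z)\subseteq M_\theta(Z')$.*
2. *If $\langle v\rangle\in\mathcal L$ and $X_v$ is a function of $Z$, then $v\in M_\theta(Z)$.*
3. *$\int_0^1\dim M_\theta(Z)\,d\theta=H(Z)/G$.*
4. *If $v\in M_\theta(Z)$, then $H(X_v\mid Z)\le\theta kG$.*

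*Proof.* The pair $(X_W,X_{W'})$ carries the same information as $X_{W+W'}$, and each of its members determines $X_{W\cap W'}$. Submodularity of entropy and modularity of dimension give
$$\Psi_Z(W)+\Psi_Z(W')\ge\Psi_Z(W+W')+\Psi_Z(W\cap W'). \tag{3}$$
Since $X_{E_k}$ determines $Z$,
$$\Psi_Z(W+E_k)-\Psi_Z(E_k)=(1-\theta)\big(\dim(W+E_k)-k\big).$$
Taking $W'=E_k$ in (3) shows that $\Psi_Z(W)>\Psi_Z(W\cap E_k)$ unless $W\subseteq E_k$. So minimizers exist and lie in $E_k$. By (3) they are closed under sums, so there is a largest one.

(1) Put $M=M_\theta(Z)$ and $M'=M_\theta(Z')$. Then
$$
\begin{aligned}
f_{Z'}(M+M')-f_{Z'}(M')&=H(X_M\mid X_{M'},Z')/G\\
&\le H(X_M\mid X_{M\cap M'},Z)/G\\
&=f_Z(M)-f_Z(M\cap M')\\
&\le\theta\big(\dim M-\dim(M\cap M')\big)\\
&=\theta\big(\dim(M+M')-\dim M'\big).
\end{aligned}
$$
The second inequality holds because $M$ minimizes $\Psi_Z$. Thus $M+M'$ minimizes $\Psi_{Z'}$, and maximality gives $M\subseteq M'$.

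(2) Otherwise, adding $v$ would increase the dimension without changing $f_Z$.

(3) For $\theta\in[0,1]$, let $\varphi(\theta)$ be the minimum of $f_Z(W)-\theta\dim W$ over $W\subseteq E_k$ in $\mathcal L$. It is the minimum of finitely many affine functions. Hence $M_\theta(Z)$ is piecewise constant, and $\varphi'(\theta)=-\dim M_\theta(Z)$ at all but finitely many points. Clearly $\varphi(0)=0$. Since $f_Z(E_k)-f_Z(W)\le k-\dim W$, we have $\varphi(1)=f_Z(E_k)-k=-H(Z)/G$. Integrating $\varphi'$ proves the claim.

(4) Comparison with the zero subspace gives $f_Z(M_\theta(Z))\le\theta\dim M_\theta(Z)\le\theta k$. ∎

For a recurrent LM and a fixed prefix $u$, let $S_u$ be the state after reading $u$ filled with the names $X_1,\dots,X_{\nu(u)}$.

**Lemma 10.** *Every recurrent LM $q$ with $B$ bits yields storage policies $W_\theta$ with $W_\theta(u)\subseteq M_\theta(S_u)$. For uniform $\theta\in(0,1)$, the random policy $W_\theta$ has capacity $B/G$, and*
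$$\mathrm{CE}(p_G,q)\ \ge\ H(\pi)-\Delta(\pi)+G\,\mathbb E\big[\nu(\tau)+\mathrm{miss}(W_\theta,\tau)\big]. \tag{4}$$
*For copy templates, one may use the smaller family $\mathcal L$. Then $c_j(u)=\Pr_\theta[e_j\in W_\theta(u)]$ is a cache policy of capacity $B/G$ with $\mathrm{cost}(c,\tau)=\mathbb E_\theta\,\mathrm{miss}(W_\theta,\tau)$.*

*Proof.* Fix $\theta$ and write $M(u)=M_\theta(S_u)$. For $u'=u\,(a,v)$, define
$$W(\varepsilon)=0,\qquad W(u')=\big(W(u)+\langle v\rangle\big)\cap M(u').$$
This is a storage policy. Its capacity is at most $B/G$ by Lemma 9(3), since $H(S_u)\le B$.

Let $M^+=M_\theta\big((S_u,X_v)\big)$. Both $S_u$ and $S_{u'}$ are functions of $(S_u,X_v)$. By Lemma 9(1) and (2), $M^+$ contains $M(u)$, $M(u')$, and $v$. It therefore contains $N=W(u)+\langle v\rangle$.

Consider the potential $\Phi(u)=\dim M(u)-\dim W(u)\ge0$. We have $\Phi(\varepsilon)=0$, and
$$
\begin{aligned}
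\Phi(u')&=\dim\big(M(u')+N\big)-\dim N\\
&\le\dim M^+-\dim W(u)-\mathbb 1\{v\notin W(u)\}\\
&=\Phi(u)+\big(\dim M^+-\dim M(u)\big)-\mathbb 1\{v\notin W(u)\}.
\end{aligned}
$$
Along a template, the indicators sum to $\nu(\tau)+\mathrm{miss}(W_\theta,\tau)$. By Lemma 9(3), the average of $\dim M^+-\dim M(u)$ over $\theta$ is $H(X_v\mid S_u)/G$. Telescoping and averaging give, for every fixed $\tau$,
$$G\big(\nu(\tau)+\mathbb E_\theta\,\mathrm{miss}(W_\theta,\tau)\big)\le\sum_{t=1}^T H(X_{v_t}\mid S_{\tau_{<t}}). \tag{5}$$

Now factor each prediction of $q$ into the probability of the tag (or EOS) and the probability of the name given the tag. Given the template prefix $u$, the next tag is independent of $S_u$. By Gibbs' inequality, the first factors contribute at least $H(\pi)-\Delta(\pi)$ to the cross-entropy. Given $u$ and the next pair $(a,v)$, the second factor contributes at least $H(X_v\mid S_u)$. Together with (5), this proves (4).

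For the smaller family, every $W_\theta(u)$ is spanned by variables. A variable can then enter it only by occurring, which proves the last claim. ∎

*Proof of Theorem 1(1).* The string is a function of $\tau$ and $X_1,\dots,X_{\nu(\tau)}$, and given $\tau$ it determines those names. Hence
$$G\,\mathbb E\,\nu(\tau)\ \le\ H(p_G)\ \le\ H(\pi)+G\,\mathbb E\,\nu(\tau). \tag{6}$$
Subtracting the upper bound from (4) gives
$$\mathrm{KL}(p_G\,\|\,q)\ \ge\ G\,\mathbb E\,\mathrm{miss}(W_\theta,\tau)-\Delta(\pi), \tag{7}$$
and the expectation is at least $\kappa_\pi(B/G)$. ∎

### B.2 Emulating a Storage Policy

*Proof of Theorem 1(2).* Fix $\eta>0$. Constants may depend on $\pi$, $m$, and $\eta$, but not on $G$.

**Recognizing the template.** Choose $T_0$ with $\mathbb E[(T+1)\mathbb 1\{T>T_0\}]\le\eta$, and then $F$ with $(T_0+1)2^{T_0-F}\le\eta$. The **fingerprint** of a name is its first $F$ bits. A control of constant size records the tags and fingerprints of the first $T_0$ symbols.

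The control guesses the template as follows. A fingerprint outside the span of the earlier ones marks a new variable. Any other fingerprint is a unique sum of the fingerprints of earlier variables, and this sum gives its vector.

Call a sample **good** if $T\le T_0$ and the fingerprints of its variables are linearly independent. On good samples, all guesses are correct. Our choices give $\mathbb E[(T+1)\mathbb 1\{\text{not good}\}]\le2\eta$.

**Storing names.** Take a policy of capacity $m$ with at most $\kappa_\pi(m)+\eta$ expected misses. Replace it by the zero policy with a small probability. Since $\mathbb E\,T<\infty$, this makes the capacity strictly less than $m$ and adds at most $\eta$ misses.

There are finitely many policies on prefixes of length at most $T_0$. Approximating their probabilities by rationals gives policies $W^1,\dots,W^L$ whose uniform mixture has capacity $m'<m$ on these prefixes. Templates with $T\le T_0$ contribute at most $\kappa_\pi(m)+3\eta$ to its expected misses.

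Split the bit positions into $L$ blocks of size at most $g=\lceil G/L\rceil$. After the guessed prefix $u$, store block $l$ of $X_w$ for each $w$ in a fixed basis of $W^l(u)$. Since $W^l(u\,(a,v))\subseteq W^l(u)+\langle v\rangle$, the next contents are sums of stored blocks and blocks of the input. The memory is at most $m'Lg+O(1)$, which is at most $mG$ for large $G$.

**Predicting.** Choose uniformly among EOS and the $O(1)$ pairs $(a,v)$ that extend $u$ to a template. For such a pair, emit the tag $a$. Compute block $l$ of the name from memory if $v\in W^l(u)$, and draw it uniformly otherwise. After $T_0$ symbols, choose only between EOS and a uniform symbol.

On a good sample, position $t$ has surprisal at most $g\cdot|\{l:v_t\notin W^l(\tau_{<t})\}|+O(1)$. On every sample, each symbol has surprisal at most $G+O(1)$, because a new variable is always an option. EOS has surprisal $O(1)$. Therefore
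$$\mathrm{CE}(p_G,q)\le G\big(\mathbb E\,\nu(\tau)+\kappa_\pi(m)+5\eta\big)+O(1).$$
Subtract the lower bound in (6), and let $\eta$ tend to zero slowly enough as $G$ grows. ∎

### B.3 Emulating a Cache with an Elman RNN

*Proof of Theorem 2(1).* Let $\kappa'(m)$ be the infimum over cache policies. A cache policy gives the random storage policy $\langle e_j:c_j(u)>\theta\rangle$, for uniform $\theta$, with the same capacity and expected cost. So $\kappa_\pi(m)\le\kappa'(m)$. By the last part of Lemma 10 and (7), every model with $mG$ bits has $\mathrm{KL}\ge G\kappa'(m)-\Delta(\pi)$. Theorem 1(2) then gives $\kappa'(m)\le\kappa_\pi(m)$. ∎

*Proof of Theorem 2(2).* Fix $\eta$, $T_0$, and $F$ as in App. B.2. The control now guesses a copy template by identifying equal fingerprints. Scaling down a near-optimal cache policy gives a policy $c$ of capacity $m'<m$ and expected cost at most $\kappa_\pi(m)+2\eta$. Choose a positive integer $L\ge\mathbb E\,T/\eta$, and set
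$$k_j(u)=\lfloor Lc_j(u)\rfloor,\qquad g=\lceil G/L\rceil,\qquad R=\lfloor m'L\rfloor+2L .$$

**Control.** As in Minsky's (1954) construction, use one neuron $\chi_w$ for each sequence $w$ of at most $T_0$ tag–fingerprint pairs. Only $\chi_\varepsilon$ is on initially, and it never fires again. The neuron $\chi_{w\sigma}$ has preactivation $\chi_w+\mathbb 1\{\text{the input has tag and fingerprint }\sigma\}-\frac32$. Exactly one control neuron is on through step $T_0$, and none is on afterwards.

**Cells.** Use $R$ cells of $g$ neurons each, initially zero. The input weights of a cell are fixed, yet any free cell must be able to hold part of any name. We arrange this with a Reed–Solomon (1960) code. For large $G$, choose distinct $\alpha_1,\dots,\alpha_R\in\mathbb F_{2^g}$. Read a zero-padded name $x$ as a polynomial $P_x$ of degree less than $L$, and let the embedding offer $P_x(\alpha_r)$ to cell $r$. Prescribing the values of any $k\le L$ cells leaves at most $2^{g(L-k)}$ names.

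A cell neuron with current value $h$ and offered bit $b$ has preactivation $2h+b-\lambda$, where:

| Instruction | $\lambda$ | New value |
|---|---|---|
| write (used only when $h=0$) | $1/2$ | $b$ |
| keep | $3/2$ | $h$ |
| clear | $7/2$ | $0$ |

The bias is $-7/2$, and the active control neuron adds $3$, $2$, or $0$. Each cell's instruction can thus be any function of the previous control state.

**Allocation.** Let the control hold $w\ne\varepsilon$, with guessed prefix $u=u^-(a,e_i)$. We maintain the following invariant. Each variable $j$ has $k_j(u^-)$ cells, a further $L$ cells hold the latest name, and all other cells are zero. The allocation depends only on $w$, and it leaves at least $L$ cells unallocated.

At the next step, keep $k_j(u)\le k_j(u^-)$ of the cells of each $j\ne i$. For $i$, keep $k_i(u)\le L$ of the cells that hold the latest name. Call these sets $A_j(w)$. Write the incoming name into $L$ unallocated cells, and clear all remaining cells. This restores the invariant. The first step only writes.

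On a good sample, each cell $r\in A_j(w)$ holds $P_{X_j}(\alpha_r)$ while the control holds $w$. The size of the network is $Rg+O(1)\le(m+2)G$ for large $G$.

**Output.** For a set $A$ of at most $L$ cells, let $d_A(x,\mathbf h)$ be the Hamming distance between their contents and $(P_x(\alpha_r))_{r\in A}$. For fixed $x$, it is affine in $\mathbf h$. So there is a softmax that gives EOS the weight $1$ and gives $(a,x)$ the weight
$$2^{-g(L-|A|)-G\,d_A(x,\mathbf h)} . \tag{8}$$
For each tag, the names at distance zero have total weight at most $1$, and so do all the others together. The normalizer is therefore at most $2|\Lambda|+1$.

Average these softmaxes over the $O(1)$ sets $A$. On a good sample, the component $A_j(w)$ bounds the surprisal of a repetition of $j$ by
$$g\big(L-k_j(u)\big)+O(1)\le G\big(1-c_j(u)+1/L\big)+O(1).$$
The component $A=\emptyset$ bounds every symbol's surprisal by $G+O(1)$, and EOS has surprisal $O(1)$. As in App. B.2, we obtain $\mathrm{KL}\le(\kappa_\pi(m)+5\eta)G+O(1)$, and we let $\eta\to0$ slowly. ∎

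*Proof of Theorem 2(3).* Now the control reads only tags, and it is correct on every prefix of positive probability and length at most $T_0$. Off the support, it guesses a new variable. Put $A(w,a)=A_j(w)$ if the tag $a$ after $w$ repeats variable $j$. Put $A(w,a)=\emptyset$ if it introduces a new variable or if $|w|>T_0$.

We use one softmax that gives $(a,x)$ the weight (8) with $A=A(w,a)$. The bounds on the normalizer and the surprisal are unchanged. It remains to make the logits affine in the state.

For each cell neuron, say in cell $r$, and each pair of tags $(a',a)$, add a neuron that is initially zero. Its preactivation is that of the original neuron minus
$$4\cdot\mathbb 1\{\text{the input tag is not }a'\}+4\Big(1-\sum_{w:\ r\in A(wa',a)}\chi_w\Big).$$
The original preactivation is at most $5/2$. Hence the sum of these neurons over $a'$ equals $h\cdot\mathbb 1\{r\in A(w,a)\}$, where $h$ and $w$ are the current cell bit and tag history. The quantities $\mathbb 1\{r\in A(w,a)\}$ and $|A(w,a)|$ are linear in the control neurons. The Hamming distance between bits $h$ and $b$ is $b+(1-2b)h$, so the exponent in (8) is affine in the enlarged state. The size is $(|\Lambda|^2+1)Rg+O(1)$. ∎

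### B.4 The Cache LM

*Proof of Corollary 5.* Split a template greedily into maximal phases with at most $k$ distinct variables each. Suppose there are $P+1$ phases, and let $Q\ge Pk$ be the sum of their numbers of distinct variables.

Once a name appears in a phase, $q^{(k)}$ keeps it until that phase ends. Its total surprisal is thus at most $GQ+(T+1)\log((k+2)|\Lambda|)$.

Let $c$ be the cache policy extracted from $q$. If a phase starts after the prefix $u$, then the first occurrence of $j$ in that phase contributes at least $1-c_j(u)$ to $\nu(\tau)+\mathrm{cost}(c,\tau)$. The cache starts empty, so
$$\nu(\tau)+\mathrm{cost}(c,\tau)\ge Q-Pm\ge(1-m/k)\,Q .$$
By (4), $\mathrm{CE}(p_G,q)\ge(1-m/k)\,G\,\mathbb E\,Q$, and the claim follows. ∎

### B.5 The Necessity of the Stack

**Lemma 11.** *Let $c$ be a cache policy of integer capacity $1\le m\le n$ whose expected cost on $\mathrm{Dyck}_n$ is at most $(n-m)/(m+1)$. Then $c_j(u)=1$ for every prefix $u$ of positive probability and every $j\in C_m(u)$.*

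*Proof.* By (2), the cost on each template is at least the number of variables of height greater than $m$. By Proposition 7, equality holds on every template in the support. So (2) is tight for every path of every partition of the kind used there. In particular, $z=1$ throughout any such path of length $m$.

We first show that $z_j=0$ whenever $\mathrm{ht}(j)>m$. Take the shortest prefix $u_0$ after which $j$ and $m$ of its descendants $j_1,\dots,j_m$ are open. Continue $u_0$ differently: close these $m$ descendants, open $m$ new variables, and then close everything. The new template is in the support.

In it, $j_1$ and the new child of $j$ both have height $m$, which is the greatest height among the children of $j$. Let $j$ select the new child, and let each $j_i$ with $i<m$ select $j_{i+1}$. Then $j_1,\dots,j_m$ is a path of the partition, so $c_{j_i}(u_0)=1$ for all $i$. The capacity forces $c_j(u_0)=0$. Hence $z_j=0$ in the original template.

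The variables of height greater than $m$ now account for the entire cost. So $z_j=1$ whenever $\mathrm{ht}(j)\le m$. Given $u$ and $j\in C_m(u)$, close all brackets right after $u$. Then $\mathrm{ht}(j)\le m$, and $c_j(u)\ge z_j=1$. ∎

*Proof of Theorem 8.* Extract cache policies $c^G$ from $q_G$ by Lemma 10. They have capacity $m+o(1)$. By (7), their expected cost is at most $(n-m)/(m+1)+o(1)$.

Every subsequence of $(c^G)$ has a pointwise convergent subsequence. Its limit is a cache policy of capacity $m$, and by Fatou's lemma it satisfies the hypothesis of Lemma 11. Thus $c^G_j(u)\to1$ for every $j\in C_m(u)$.

Consequently, there are prices $\theta_G\to0$ with $e_j\in W_{\theta_G}(u)\subseteq M_{\theta_G}(S_u)$. Lemma 9(4) gives $H(X_j\mid S_u)\le\theta_G\,\nu(u)\,G=o(G)$. Summing over $j\in C_m(u)$ proves the first claim.

If $|C_m(u)|=m$, then $H(\mathbf X_u)=mG$, and
$$H(S_u\mid\mathbf X_u)=H(S_u)-H(\mathbf X_u)+H(\mathbf X_u\mid S_u)=o(G).\qquad∎$$

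### B.6 Sampling Names without Replacement

An LM that is invariant under permuting names is determined by the law of its tags and its pattern of equalities. Given the pattern, its distinct names are uniform without replacement. Let $\tilde p_G$ be obtained from a distribution over copy templates in this way, using independent names if $\nu(\tau)>2^G$.

The least KL divergence from $\tilde p_G$ with $mG$ bits is again $(\kappa_\pi(m)+o(1))G$. To see this, average each output distribution of a model with one that stops with probability $1/2$ and is otherwise uniform. This costs at most one bit per position and bounds every surprisal by $G+O(1)$.

Given $\tau$, samples from $p_G$ and $\tilde p_G$ can be coupled to agree except with probability $\min(1,T^2 2^{-G})$. By dominated convergence, the two cross-entropies differ by $o(G)$, uniformly over such models. Both entropies equal $G\,\mathbb E\,\nu(\tau)+o(G)$, so the claim follows from Theorem 1.
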